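# Inherently Robust Economic Model Predictive Control: A Sharper Benchmark and a Converse Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nominal economic model predictive control (MPC) with continuous dynamics and costs, compact input and terminal sets, no other hard constraints, and a bounded feasible set. We give a terminal condition that ensures feasibility and an average cost bound under small disturbances. It requires no steady state, Lyapunov function, or dissipativity. The benchmark in the bound is the smallest possible for additive disturbances. It never exceeds the steady-state benchmark of McAllister (2024) when that result applies, and it equals the worst nominal closed-loop average cost when the terminal constraint is inactive. Conversely, suppose that some causal controller keeps the state uniformly bounded and guarantees an average cost under additive disturbances of some positive size. Then polynomial terminal ingredients satisfy our condition with an arbitrarily small loss.

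## 1. Introduction

Economic MPC is attractive because dynamic operation can be cheaper than any steady state. This advantage matters in practice only if it survives small disturbances.

For the nominal system, suitable terminal ingredients ensure that the average cost is at most that of a chosen steady state (Angeli et al., 2012; Amrit et al., 2011). Control storage functions extend this guarantee to more general regimes (Dong and Angeli, 2017). Msaad and McAllister (2026) compare instead with a given policy whose value function is finite and Lipschitz. Their guarantee is nominal, and they leave inherent robustness as future work.

Robust formulations handle disturbances with tubes and tightened constraints (Schwenkel et al., 2020; Degner et al., 2024). For nominal MPC with positive definite costs, inherent robustness is well understood (Allan et al., 2017). With quadratic costs and cost controllability, it can hold uniformly in the horizon (Moldenhauer et al., 2026).

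The closest work is McAllister (2024), which uses neither dissipativity nor tightening. If the terminal set is a sublevel set of a Lyapunov function for a steady state with cost $\ell_s$, then nominal economic MPC stays feasible under small disturbances. Its average cost is at most $\ell_s+\gamma(\sup_k|w(k)|)$. This bound allows an arbitrarily small disturbance to erase the whole advantage of dynamic operation. It also leaves open which terminal conditions are necessary, and how much is lost by using a nominal controller.

**Contribution:** We keep the MPC algorithm and the continuity and boundedness assumptions of McAllister (2024).

1. Theorem 1 weakens the terminal assumption, replaces the supremum of the disturbance by its average, and replaces $\ell_s$ by a benchmark $\bar\lambda$ that is optimal for additive disturbances. Under the earlier assumption, $\bar\lambda\le\ell_s$.
2. If the terminal constraint is inactive, $\bar\lambda$ is the worst nominal closed-loop average cost. Under the earlier assumption, a sufficiently large terminal penalty ensures this (Corollary 1). If, in addition, ties between optimal inputs do not recur, one MPC problem decides whether $\bar\lambda<\ell_s$ (Corollary 2).
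3. Up to an arbitrarily small loss, our terminal condition can be met exactly when some causal controller achieves the same robust performance with uniformly bounded states (Theorem 2). Suppose also that preimages of bounded sets under the dynamics are bounded. Then suitably designed nominal MPC with any fixed horizon comes arbitrarily close to the best causal controller as additive disturbances vanish (Corollary 3).

**Notation:** We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for the closed unit ball. The class $\mathcal K$ consists of the continuous, strictly increasing functions $\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ that vanish at zero, and $\mathcal K_\infty$ of its unbounded members. A continuous function on a compact set has a modulus of continuity in $\mathcal K$. For a real sequence $a$, set
$$\operatorname{Av}[a]:=\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}a(k).$$

## 2. Problem formulation and preliminaries

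The plant is
$$x^+=f(x,u,w),\qquad f:\mathbb X\times\mathbb U\times\mathbb W\to\mathbb X,$$
with $\mathbb X\subseteq\mathbb R^n$, $\mathbb U\subseteq\mathbb R^m$ and $0\in\mathbb W\subseteq\mathbb R^q$. We abbreviate $f(x,u):=f(x,u,0)$. Desired state constraints are treated as penalties in the stage cost $\ell:\mathbb X\times\mathbb U\to\mathbb R$.

Let $\hat\phi(k;x,\mathbf u)$ be the nominal state after $k$ steps from $x$ with inputs $\mathbf u$. Fix a horizon $N\ge1$, a terminal set $\mathbb X_f\subseteq\mathbb X$ and a terminal cost $V_f:\mathbb X\to\mathbb R$. Define
$$V(x,\mathbf u):=\sum_{k=0}^{N-1}\ell(\hat\phi(k;x,\mathbf u),u(k))+V_f(\hat\phi(N;x,\mathbf u)),$$
$$V^0(x):=\min\{V(x,\mathbf u)\mid \mathbf u\in\mathbb U^N,\ \hat\phi(N;x,\mathbf u)\in\mathbb X_f\}.$$
Let $\mathcal X_j$ be the set of states that can be steered nominally to $\mathbb X_f$ in exactly $j$ steps. Thus $\mathcal X_0=\mathbb X_f$, and $\mathcal X_N$ is the feasible set.

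**Assumption 1 (Regularity).**

(a) The functions $f$ and $\ell$ are continuous, $\mathbb X$ is closed, and $\mathbb U$ is compact.

(b) The function $V_f$ is continuous, $\mathbb X_f$ is nonempty and compact, and $\mathcal X_N$ is bounded.

Under this assumption each $\mathcal X_j$ is closed and the set of feasible pairs $(x,\mathbf u)$ is compact. Hence minimizers exist, and $V^0$ is bounded and lower semicontinuous on $\mathcal X_N$.

Let $\kappa(x)$ be the set of first inputs of optimal solutions at $x$. Let $G:=\{(x,u)\mid x\in\mathcal X_N,\ u\in\kappa(x)\}$ be its graph, and let $\bar G$ be the closure of $G$, which is compact. Ties may be broken arbitrarily, so the closed loop is
$$x(k+1)=f(x(k),u(k),w(k)),\qquad (x(k),u(k))\in G. \tag{1}$$
We write $\operatorname{Av}[\ell]$ for the average of $\ell(x(k),u(k))$ along a trajectory.

**Definition 1 (Benchmarks).** A *limit trajectory* is a finite or infinite sequence of pairs $(x(k),u(k))\in\bar G$ with $x(k+1)=f(x(k),u(k))$. Let $\bar\lambda$ be the supremum of $\operatorname{Av}[\ell]$ over infinite limit trajectories. Let $\lambda_{\rm nom}$ be the supremum of $\operatorname{Av}[\ell]$ over solutions of (1) with $w\equiv0$.

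Both numbers depend only on the nominal model, and $\lambda_{\rm nom}\le\bar\lambda$. Closing the graph of a discontinuous feedback is a standard device in robust stability (Kellett and Teel, 2004).

**Definition 2 (Additive disturbance).** The disturbance is *additive* if $q=n$ and there is $r_0>0$ with the following property. Whenever $(x,u)\in\mathbb X\times\mathbb U$, $z\in\mathbb X$, and $w:=z-f(x,u)$ satisfies $|w|\le r_0$, we have $w\in\mathbb W$ and $f(x,u,w)=z$.

## 3. Main technical results

### 3.1 Terminal conditions

We first restate the condition of McAllister (2024), restricted to the terminal set.

**Assumption 2 (Stabilizing terminal ingredients).** There are a continuous $V_s:\mathbb X\to\mathbb R_{\ge0}$ and $\tau>0$ with $\mathbb X_f=\{x\in\mathbb X\mid V_s(x)\le\tau\}$. There is a steady state $x_s=f(x_s,u_s)\in\mathbb X_f$, with cost $\ell_s:=\ell(x_s,u_s)$. There are $\kappa_f:\mathbb X_f\to\mathbb U$ and $\alpha_1,\alpha_2,\alpha_3\in\mathcal K_\infty$ such that, for $y\in\mathbb X_f$ and $y^+:=f(y,\kappa_f(y))$,
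$$\alpha_1(|y-x_s|)\le V_s(y)\le\alpha_2(|y-x_s|),\qquad V_s(y^+)\le V_s(y)-\alpha_3(|y-x_s|), \tag{2}$$
$$\ell(y,\kappa_f(y))+V_f(y^+)\le V_f(y)+\ell_s. \tag{3}$$

Our condition asks only that a slightly displaced terminal state can be returned to $\mathbb X_f$ at a controlled cost.

**Assumption 3 (Perturbed terminal condition).** There are $\lambda_f\in\mathbb R$, $\Delta>0$ and $\omega\in\mathcal K\cup\{0\}$ with the following property. For all $y\in\mathbb X_f$ and $z\in\mathbb X$ with $|z-y|\le\Delta$, some $v\in\mathbb U$ satisfies $f(z,v)\in\mathbb X_f$ and
$$\ell(z,v)+V_f(f(z,v))\le V_f(y)+\lambda_f+\omega(|z-y|). \tag{4}$$

Taking $z=y$ shows that $\mathcal X_0\subseteq\mathcal X_1\subseteq\mathcal X_2\subseteq\cdots$.

**Lemma 1 (Comparison).** Let Assumptions 1 and 2 hold. Then there is $\tau'\in(0,\tau)$ with $V_s(y^+)\le\tau'$ for all $y\in\mathbb X_f$, and Assumption 3 holds with $\lambda_f=\ell_s$.

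*Proof.* Following McAllister (2024), separate the cases $V_s(y)\le\tau/2$ and $V_s(y)>\tau/2$ in (2). This gives
$$\tau'=\max\{\tau/2,\ \tau-\alpha_3(\alpha_2^{-1}(\tau/2))\}.$$
The functions $V_s\circ f$ and $\ell+V_f\circ f$ are uniformly continuous on $(\mathbb X\cap(\mathbb X_f+\mathbb B))\times\mathbb U$. Choose $\Delta\in(0,1]$ so that a state displacement of size at most $\Delta$ changes the first by at most $\tau-\tau'$. Let $\omega$ be a modulus of continuity of the second. Then $v=\kappa_f(y)$ has the required properties. ∎

### 3.2 Inherent robustness

We call the terminal constraint *inactive* if, at every $x\in\mathcal X_{N-1}$, some optimal solution ends in the interior of $\mathbb X_f$ relative to $\mathbb X$. This always holds when $\mathbb X_f=\mathbb X$.

**Theorem 1 (Inherently robust economic performance).** Let Assumptions 1 and 3 hold. Then $\bar\lambda\le\lambda_f$, and the following statements hold.

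(i) There are $\delta>0$ and $\gamma\in\mathcal K$ such that $f(x,u,w)\in\mathcal X_N$ for all $(x,u)\in G$ and $w\in\mathbb W\cap\delta\mathbb B$. Every solution of (1) with $\sup_k|w(k)|\le\delta$ satisfies
$$\operatorname{Av}[\ell]\le\bar\lambda+\gamma\big(\operatorname{Av}[|w|]\big). \tag{5}$$

(ii) If the disturbance is additive, then for every $s>0$ some solution of (1) has $\sup_k|w(k)|\le s$, $w(k)\to0$ and $\operatorname{Av}[\ell]=\bar\lambda$. Hence no smaller constant can replace $\bar\lambda$ in (5).

(iii) If the terminal constraint is inactive, then $\bar\lambda=\lambda_{\rm nom}$.

By Lemma 1, this contains the main theorem of McAllister (2024). Part (iii) adds that any margin by which all nominal trajectories beat the steady state is retained, up to the term $\gamma$.

The proof begins with the usual shifted candidate (Angeli et al., 2012; Allan et al., 2017; McAllister, 2024). Here its last input is chosen for the perturbed terminal state.

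**Lemma 2 (One-step estimate).** Let Assumptions 1 and 3 hold. There are $\bar r>0$ and $\sigma\in\mathcal K$ with the following property. If $(x,u)\in G$, $z\in\mathbb X$ and $r:=|z-f(x,u)|\le\bar r$, then $z\in\mathcal X_N$ and
$$V^0(z)\le V^0(x)-\ell(x,u)+\lambda_f+\sigma(r). \tag{6}$$
Suppose that $f(\cdot,u)$ and $\ell(\cdot,u)$ are Lipschitz on $\mathbb X$, with constants $L>0$ and $L_\ell$ independent of $u$. Then the same conclusions hold with
$$\bar r=\Delta/L^{N-1},\qquad \sigma(r)=\omega(L^{N-1}r)+L_\ell\, r\sum_{j=0}^{N-2}L^j. \tag{7}$$

*Proof.* Let $\mathbf u$ be optimal at $x$ with $u(0)=u$, and put $\hat x(k):=\hat\phi(k;x,\mathbf u)$. Set $z(1):=z$ and $z(k+1):=f(z(k),u(k))$ for $1\le k<N$.

The point $\hat x(1)$ lies in the compact set $f(\mathcal X_N\times\mathbb U)$. Uniform continuity therefore gives $\sigma_1,\sigma_2\in\mathcal K$, independent of $x$, $z$ and $\mathbf u$, such that for $r\le1$
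$$|z(N)-\hat x(N)|\le\sigma_1(r),\qquad \sum_{k=1}^{N-1}\big[\ell(z(k),u(k))-\ell(\hat x(k),u(k))\big]\le\sigma_2(r).$$
Choose $\bar r\in(0,1]$ with $\sigma_1(\bar r)\le\Delta$. Assumption 3, applied to $\hat x(N)\in\mathbb X_f$ and $z(N)$, provides an input $v$. The sequence $(u(1),\dots,u(N-1),v)$ is feasible at $z$. By (4), its cost is at most the right side of (6) with $\sigma=\sigma_2+\omega\circ\sigma_1$.

In the Lipschitz case, $|z(k)-\hat x(k)|\le L^{k-1}r$ for every $r$, which gives (7). ∎

*Proof of Theorem 1.*

**Step 1: feasibility.** By continuity of $f$ and compactness of $\bar G$, there is $\delta>0$ with $|f(x,u,w)-f(x,u)|\le\bar r$ for all $(x,u)\in\bar G$ and $w\in\mathbb W\cap\delta\mathbb B$. Lemma 2 gives the invariance in (i). In particular, infinite nominal closed-loop trajectories exist.

**Step 2: an extremal trajectory.** This step is a standard fact about maximum ergodic averages (Jenkinson, 2019; see Jenkinson et al., 2025, for set-valued maps). We prove the form we need.

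Limit trajectories with $T$ pairs form a nonempty compact set. Let $a_T$ be their largest total cost, and let $a:=\inf_{T\ge1}a_T/T$, which is finite. Cutting an infinite limit trajectory into blocks of length $T$ shows that $\bar\lambda\le a$.

We claim that, for each $T_0$, some limit trajectory of length $T_0$ has all partial sums of $\ell-a$ nonnegative. Suppose not. By compactness there is $c>0$ such that each limit trajectory of length $T_0$ has a partial sum at most $-c$. Any limit trajectory of length $T$ then splits into at least $T/T_0-1$ consecutive pieces with sums at most $-c$, and a remainder shorter than $T_0$. Thus $a_T-aT\to-\infty$, which contradicts $a_T\ge aT$.

A diagonal argument now gives an infinite limit trajectory with
$$\sum_{k=0}^{T-1}\ell(x^*(k),u^*(k))\ge aT\qquad\text{for all }T\ge1. \tag{8}$$
Hence $\bar\lambda=a$, and this trajectory has average cost $\bar\lambda$.

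**Step 3: the bound (5).** Fix $\varepsilon>0$ and choose $T$ with $a_T\le T(\bar\lambda+\varepsilon)$. There is $s>0$ such that every closed-loop segment of length $T$ with all $|w(k)|\le s$ costs at most $T(\bar\lambda+2\varepsilon)$. Otherwise, violating segments with vanishing disturbances would have a subsequence converging to a limit trajectory of cost greater than $a_T$.

Put $M_\varepsilon:=(T/s)\max_{\bar G}|\ell-\bar\lambda|$. Every closed-loop segment of length $T$ satisfies
$$\sum_k\ell(x(k),u(k))\le T(\bar\lambda+2\varepsilon)+M_\varepsilon\sum_k|w(k)|.$$
Indeed, if some $|w(k)|>s$, the last term covers the largest possible excess over $T\bar\lambda$. Summing over consecutive segments gives
$$\operatorname{Av}[\ell]\le\bar\lambda+2\varepsilon+M_\varepsilon\operatorname{Av}[|w|].$$
The function $\gamma_0(t):=\inf_{\varepsilon>0}(2\varepsilon+M_\varepsilon t)$ is finite, concave and nondecreasing. It tends to $\gamma_0(0)=0$ as $t\downarrow0$. Thus $\gamma(t):=t+\gamma_0(t)$ belongs to $\mathcal K$ and satisfies (5).

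**Step 4: $\bar\lambda\le\lambda_f$ and part (ii).** Choose pairs $(x(k),u(k))\in G$ whose distances to $(x^*(k),u^*(k))$ are uniformly small and tend to zero. By uniform continuity on $\bar G$, their average cost is $\bar\lambda$. Also, the errors
$$r(k):=|x(k+1)-f(x(k),u(k))|$$
tend to zero, and $\sup_k r(k)$ can be made as small as we wish.

Take $\sup_kr(k)\le\bar r$ and sum (6). Since $V^0$ is bounded, we obtain $\bar\lambda\le\lambda_f$. If the disturbance is additive, take also $\sup_kr(k)\le\min\{s,r_0\}$. The sequence then solves (1) with $|w(k)|=r(k)$, which proves (ii).

**Step 5: part (iii).** Let $x\in\mathcal X_{N-1}$. An optimal solution that ends in the relative interior of $\mathbb X_f$ stays feasible at all nearby states. Hence $V^0$ is upper semicontinuous, and therefore continuous, at $x$.

Now let $(x,u)\in\bar G$ with $x\in\mathcal X_{N-1}$. Take $x_j\to x$ and optimal solutions $\mathbf u_j$ at $x_j$ with $u_j(0)\to u$. A subsequence converges to a sequence $\mathbf u$ that is feasible at $x$, and
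$$V(x,\mathbf u)=\lim_jV^0(x_j)=V^0(x).$$
Thus $(x,u)\in G$.

Finally, $f(\bar G)\subseteq\mathcal X_{N-1}$ because $\mathcal X_{N-1}$ is closed. Every limit trajectory is therefore a nominal closed-loop trajectory from time $1$ onward, and $\bar\lambda=\lambda_{\rm nom}$. ∎

### 3.3 Retaining the advantage of dynamic operation

A large terminal weight can make a terminal constraint redundant, as is known in tracking MPC (Limon et al., 2006). The same idea supplies the hypothesis of Theorem 1(iii).

**Corollary 1 (Nominal performance is retained).** Let Assumptions 1 and 2 hold. Let $D:=\max V-\min V$, taken over feasible pairs. Let $\psi:\mathbb R_{\ge0}\to\mathbb R$ be continuous and nondecreasing with $\psi(\tau)-\psi(\tau')>D$. With terminal cost $V_f+\psi\circ V_s$, Assumption 2 still holds and the terminal constraint is inactive. The resulting controller satisfies (5) with
$$\bar\lambda=\lambda_{\rm nom}\le\ell_s.$$

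*Proof.* Inequality (3) is preserved because $\psi(V_s(y^+))\le\psi(V_s(y))$. From $x\in\mathcal X_{N-1}$, steer to $\mathbb X_f$ in $N-1$ steps and then apply $\kappa_f$. The modified cost of this sequence is at most $\max V+\psi(\tau')$. A sequence ending at $V_s=\tau$ costs at least $\min V+\psi(\tau)$, which is larger. So every optimal solution ends in the relatively open set $\{V_s<\tau\}$. Apply Lemma 1 and Theorem 1. ∎

**Remark 1 (Choice of penalty).** The choice $\psi(t)=\mu t$ with large $\mu$ stays within the family of terminal costs designed in McAllister (2024). One may instead let $\psi$ vanish on $[0,\tau-\varepsilon]$ for any $\varepsilon\in(0,\tau)$. In both cases $\lambda_{\rm nom}$ refers to the controller with the modified terminal cost.

**Corollary 2 (Strict improvement).** Let Assumptions 1 and 2 hold, and let the terminal constraint be inactive. Suppose that, along each nominal closed-loop trajectory, $\kappa(x(k))$ is a singleton for all sufficiently large $k$. Then
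$$\bar\lambda<\ell_s\quad\Longleftrightarrow\quad V^0(x_s)<N\ell_s+V_f(x_s).$$

Under these hypotheses, suppose that resting at $x_s$ is not optimal for the MPC problem at $x_s$. By (5), the controller then beats the steady state by a uniform margin, from every feasible state and under all sufficiently small disturbances.

*Proof.* Resting at $x_s$ is feasible and costs $N\ell_s+V_f(x_s)$. If it is optimal, then $u_s\in\kappa(x_s)$ and $\bar\lambda=\ell_s$.

Conversely, suppose that $\bar\lambda=\ell_s$. By Step 5, the set $G':=G\cap(\mathcal X_{N-1}\times\mathbb U)$ is compact, and
$$e(x,u):=V^0(x)-\ell(x,u)+\ell_s-V^0(f(x,u))$$
is continuous on $G'$. Lemma 2 with $r=0$ gives $e\ge0$.

The trajectory in (8) lies in $G'$ from time $1$. By (8) and boundedness of $V^0$, the values of $e$ along it are summable. A subsequential limit of its time shifts is therefore a nominal closed-loop trajectory $(x(k),u(k))$ with $e\equiv0$. After discarding finitely many steps, we may assume that every $\kappa(x(k))$ is a singleton.

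Take an optimal solution at $x(0)$, shift it, and append $\kappa_f$. By (3), the result costs at most
$$V^0(x(0))-\ell(x(0),u(0))+\ell_s=V^0(x(1)).$$
It is therefore optimal at $x(1)$, its first input is $u(1)$, and (3) holds with equality at the appended step.

By induction, the trajectory follows the initial solution for $N$ steps and then follows $\kappa_f$ with equality in (3). Moreover, $(u(k),\dots,u(k+N-1))$ is optimal at $x(k)$. Hence $V^0(x(k))=N\ell_s+V_f(x(k))$ for $k\ge N$. By (2), $x(k)\to x_s$. Continuity of $V^0$ at $x_s\in\mathcal X_{N-1}$ gives $V^0(x_s)=N\ell_s+V_f(x_s)$. ∎

## 4. Designing terminal costs and constraints

We now determine how small $\lambda_f$ can be made. Fix a nonempty compact set $K\subseteq\mathbb X$ of initial states.

**Definition 3 (Optimal robust cost).** A *policy* $\pi$ is any sequence of maps $\pi_k:\mathbb X^{k+1}\to\mathbb U$. An *$r$-trajectory* of $\pi$ is a sequence with
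$$x(0)\in K,\quad x(k)\in\mathbb X,\quad u(k)=\pi_k(x(0),\dots,x(k)),\quad |x(k+1)-f(x(k),u(k))|\le r.$$
If all $r$-trajectories stay in one bounded set, let $J_r(\pi)$ be the supremum of $\operatorname{Av}[\ell]$ over them. Otherwise let $J_r(\pi):=\infty$. Put $\rho(r):=\inf_\pi J_r(\pi)$.

Policies may be discontinuous, may have unbounded memory, and may depend on $r$. They include tube and min–max MPC. The function $\rho$ is nondecreasing, so $\rho(0^+):=\lim_{r\downarrow0}\rho(r)$ exists in $[-\infty,\infty]$.

**Theorem 2 (Converse theorem).** Let Assumption 1(a) hold.

(i) Let $0<\Delta<\Delta_0$ and $\lambda_f>\rho(\Delta_0)$. There are polynomials $p$ and $V_f$ such that $\mathbb X_f:=\{x\in\mathbb X\mid p(x)\le0\}$ is compact, $K\subseteq\mathcal X_1$, and Assumption 3 holds with $\lambda_f$, $\Delta$ and $\omega=0$.

(ii) If a compact $\mathbb X_f$ and a continuous $V_f$ satisfy Assumption 3 and $K\subseteq\mathcal X_1$, then $\rho(r)\le\lambda_f+\omega(r)$ for $0<r\le\Delta$.

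In particular, the infimum of $\lambda_f$ over the designs in (ii) equals $\rho(0^+)$.

No regularity of the policy or of its value function is assumed. The proof spends the gap $\Delta_0-\Delta$ on a finite grid. This idea comes from robustly complete abstractions (Liu, 2018; see also Reissig and Rungger, 2019). On the grid we construct a potential, as in the theory of mean-payoff games (Ehrenfeucht and Mycielski, 1979; Gurvich et al., 1988).

*Proof.* We first prove (ii). Choose $u(0)$ with $f(x(0),u(0))\in\mathbb X_f$. For $k\ge1$, use the input of Assumption 3 for $y(k):=f(x(k-1),u(k-1))$ and $z=x(k)$. Then $y(k)\in\mathbb X_f$, the states stay in $K\cup(\mathbb X_f+r\mathbb B)$, and
$$\ell(x(k),u(k))\le V_f(y(k))-V_f(y(k+1))+\lambda_f+\omega(r).$$
Averaging proves (ii).

For (i), choose $\pi$ with $\lambda_0:=J_{\Delta_0}(\pi)<\lambda_f$. Let $C\subseteq\mathbb X$ be the closure of the set of states on its $\Delta_0$-trajectories. Then $C$ is compact, $K\subseteq C$, and $\lambda_0$ is finite. For every pair $(x,u)$ on such a trajectory,
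$$\mathbb X\cap(f(x,u)+\Delta_0\mathbb B)\subseteq C. \tag{9}$$

Put $\varepsilon:=(\lambda_f-\lambda_0)/4$ and $\theta:=(\Delta_0-\Delta)/3$. Choose $\eta\in(0,\theta]$ such that
$$|f(z,u)-f(g,u)|\le\theta,\qquad|\ell(z,u)-\ell(g,u)|\le\varepsilon \tag{10}$$
for all $u\in\mathbb U$ and all $z,g\in C$ with $|z-g|\le\eta$. Choose a finite set $\Gamma\subseteq C$ such that each point of $C$ is within $\eta$ of $\Gamma$, and each point of $K$ is within $\eta$ of $\Gamma\cap K$. Write
$$S(g,u):=\Gamma\cap(f(g,u)+\Delta_0\mathbb B).$$

**Step 1: a potential on the grid.** A *node* is a finite initial state history of a $\Delta_0$-trajectory of $\pi$ with all states in $\Gamma$. If its last state is $g$ and $\pi$ prescribes $u$, its *weight* is $\ell(g,u)-\lambda_0-\varepsilon$. Its children are obtained by appending a point of $S(g,u)$. This set is finite, and it is nonempty by (9). Let $R\subseteq\Gamma$ be the set of last states of nodes. It contains $\Gamma\cap K$.

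For each $g\in R$, fix one node ending at $g$ and take it as the root of its tree of descendants. Along each infinite branch, the sum of the weights tends to $-\infty$, because $\operatorname{Av}[\ell]\le\lambda_0$. Stop each branch at the first non-root node whose predecessors, starting from the root, have total weight at most zero. By König's lemma, each stopped tree is finite.

For a node $\nu$ of one of these trees, let $H(\nu)$ be the largest total weight of a path from $\nu$ to a leaf of that tree, omitting the leaf's weight. Then $H=0$ at leaves and $H\le0$ at roots. Let $h(g)$ be the minimum of $H$ over all non-leaf nodes ending at $g$, in all the trees.

The roots show that $h\le0$ on $R$. Consequently $h(g)\le H(\nu)$ for every node $\nu$ of these trees that ends at $g$, including leaves. Let $u_g$ be the input at a non-leaf node attaining $h(g)$. At that node, $H$ equals its weight plus the largest value of $H$ at a child. Therefore $S(g,u_g)\subseteq R$ and
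$$c_g:=h(g)-\ell(g,u_g)+\lambda_0+\varepsilon\ \ge\ h(g')\qquad\text{for all }g'\in S(g,u_g). \tag{11}$$

**Step 2: the terminal ingredients.** Put $y_g:=f(g,u_g)$ and $d(x):=\min_{g\in R}|x-y_g|$. There is a polynomial $p$ on $\mathbb R^n$ with
$$p\le0\ \text{ where } d\le\theta,\qquad p>0\ \text{ where } d\ge2\theta.$$
To construct it, choose $b>0$ with $\{d\le2\theta\}\subseteq b\mathbb B$. By the Weierstrass theorem, some polynomial $p_0$ is within $\theta/4$ of $d-3\theta/2$ on $3b\mathbb B$. Set $p(x):=p_0(x)+(|x|/(2b))^{2j}$. For large $j$, the added term is below $\theta/4$ on $b\mathbb B$ and exceeds $|p_0|$ outside $3b\mathbb B$. Thus $p$ has the required signs, and $\mathbb X_f$ is compact and contains every $y_g$.

Choose $M\ge0$ with $M\theta\ge\max_gc_g-\min_gc_g$, and define the continuous function
$$W(y):=\min_{g\in R}\big[c_g+M\max\{0,|y-y_g|-\theta\}\big].$$
Let $V_f$ be a polynomial within $\varepsilon$ of $W$ on $\mathbb X_f$.

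**Step 3: verification.** Let $y\in\mathbb X_f$. We claim that some $g\in R$ satisfies
$$|y-y_g|\le2\theta,\qquad c_g\le W(y).$$
If a minimizer in the definition of $W(y)$ satisfies the first inequality, take it. Otherwise $W(y)\ge\max_gc_g$, and any $g$ with $|y-y_g|\le2\theta$ will do. Such a $g$ exists because $d(y)<2\theta$.

Let $z\in\mathbb X$ with $|z-y|\le\Delta$. Then $|z-y_g|\le\Delta_0$, so $z\in C$ by (9). Choose $g'\in\Gamma$ within $\eta$ of $z$. Since
$$|g'-y_g|\le\eta+\Delta+2\theta\le\Delta_0,$$
we have $g'\in S(g,u_g)\subseteq R$.

Take $v:=u_{g'}$. By (10), $|f(z,v)-y_{g'}|\le\theta$. Hence $f(z,v)\in\mathbb X_f$ and $W(f(z,v))\le c_{g'}$. Using (10) and (11),
$$\begin{aligned}
\ell(z,v)+V_f(f(z,v))&\le\ell(g',v)+c_{g'}+2\varepsilon\\
&=h(g')+\lambda_0+3\varepsilon\\
&\le W(y)+\lambda_0+3\varepsilon\ \le\ V_f(y)+\lambda_f.
\end{aligned}$$
This is (4) with $\omega=0$.

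Finally, each $x\in K$ is within $\eta$ of some $g\in\Gamma\cap K\subseteq R$. By (10), $f(x,u_g)\in\mathbb X_f$, so $K\subseteq\mathcal X_1$. ∎

To compare nominal MPC with general policies, define $J_r$ for an MPC controller as in Definition 3. We take the worst case over ties and assign the value $\infty$ if infeasibility can occur. Let $\rho_N(r)$ be the infimum of this quantity over compact $\mathbb X_f$ and continuous $V_f$, with the horizon $N$ and the stage cost fixed. Clearly $\rho\le\rho_N$.

**Corollary 3 (Comparison with all causal controllers).** Let Assumption 1(a) hold. Suppose that $\{(x,u)\mid f(x,u)\in B\}$ is bounded for every bounded set $B$, as is the case when $\mathbb X$ is compact. Then, for every $N\ge1$,
$$\lim_{r\downarrow0}\rho_N(r)=\rho(0^+).$$
Under the Lipschitz hypothesis of Lemma 2, we also have, for all $r>0$ and $\Delta_0>L^{N-1}r$,
$$\rho(r)\le\rho_N(r)\le\rho(\Delta_0)+L_\ell\, r\sum_{j=0}^{N-2}L^j. \tag{12}$$

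*Proof.* Only the upper bounds need proof, and we may assume $\rho(\Delta_0)<\infty$. Take $\lambda_f>\rho(\Delta_0)$ and a design from Theorem 2(i). The preimage hypothesis makes $\mathcal X_N$ bounded, by induction on $N$. Also $K\subseteq\mathcal X_1\subseteq\mathcal X_N$.

By Lemma 2, all closed-loop $r$-trajectories with $r\le\bar r$ stay in $\mathcal X_N$. Summing (6) gives $\rho_N(r)\le\lambda_f+\sigma(r)$. For the first claim, let $r\downarrow0$, then $\lambda_f\downarrow\rho(\Delta_0)$, and then $\Delta_0\downarrow0$. For (12), choose $\Delta=L^{N-1}r$, use (7) with $\omega=0$, and let $\lambda_f\downarrow\rho(\Delta_0)$. ∎

**Remark 2 (Periodic operation).** Let $(x_s,u_s)$ be a steady state in the interior of $\mathbb X\times\mathbb U$, and let $K=\{x_s\}$. Suppose that the nominal dynamics are continuously differentiable near it, with controllable linearization. If a nominal cycle of length $T$ through $x_s$ has mean cost $\lambda_c$, then $\rho(0^+)\le\lambda_c$.

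Indeed, the implicit function theorem gives $n$ inputs that steer nearby states nominally to $x_s$. They depend continuously on the state and equal $u_s$ at $x_s$. Apply the cycle's inputs $j$ times, apply this correction, and repeat. For fixed $j$, all blocks start uniformly close to $x_s$ as $r\downarrow0$. Hence
$$\rho(0^+)\le\frac{jT\lambda_c+n\,\ell(x_s,u_s)}{jT+n},$$
and we let $j\to\infty$. Under the hypotheses of Corollary 3, MPC with any horizon can therefore be designed to satisfy (5) with $\bar\lambda\le\lambda_c+\varepsilon$, for any $\varepsilon>0$.

## 5. Examples

**A plant with no steady state.** Let $x^+=x+u+w$ on $\mathbb R$, with $\mathbb U=\{-1,1\}$ and $\ell=x^2$. Assumption 2 cannot hold. Take $\mathbb X_f=[-1,1]$, $V_f(x)=x^2/2$ and $\Delta=1$. Use $v=-1$ for $z\ge0$ and $v=1$ otherwise. Then $z+v\in\mathbb X_f$ and
$$z^2+V_f(z+v)-V_f(y)=\tfrac12+|z|(|z|-1)+\tfrac12(z^2-y^2)\le\tfrac12+\tfrac72|z-y|.$$
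Theorem 1 applies with $\lambda_f=1/2$. Nominal trajectories on the integers satisfy $x(k)^2+x(k+1)^2\ge1$, so $\bar\lambda=1/2$.

**An active terminal constraint can destroy nominal performance.** Let $\mathbb X=[-3,3]$, $\mathbb U=\{0,1\}$, $\mathbb W=[-1,1]$ and
$$f(x,u,w)=u(1+\min\{x^2,1\})+w,\qquad\ell(x,u)=u(x^2-1).$$
Take $N=1$, $\mathbb X_f=[-1,1]$ and $V_f=0$. Assumption 2 holds at the origin with $V_s=x^2$, $\kappa_f=0$ and $\ell_s=0$.

The input $1$ is feasible only at $x=0$, where it is optimal. Every nominal trajectory eventually alternates between $0$ and $1$, so $\lambda_{\rm nom}=-1/2$. However, any constant $w>0$ with $x(0)=w$ gives $u\equiv0$ and average cost $0$. Thus $\bar\lambda=0$, and the hypothesis of Theorem 1(iii) cannot be dropped.

**Recurring ties can prevent strict improvement.** Let $\mathbb X=\mathbb U=\{0,1\}$, $f=u$ and $\ell=u(2x-1)$. Take $N=3$, $\mathbb X_f=\{0\}$ and $V_f=0$. Assumption 2 holds at the origin with $\ell_s=0$, and $\mathbb X_f$ is relatively open.

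At $x=0$, both $(1,0,0)$ and $(0,1,0)$ are optimal, with cost $-1$. The controller may nevertheless wait at $0$ forever, so $\bar\lambda=\ell_s$. Corollary 2 therefore needs a hypothesis on ties. This is a version of the waiting phenomenon in Müller and Grüne (2016).

**The infimum in Theorem 2 need not be attained.** Let $f(x,u)=2x+u$ on $\mathbb R$, with $\mathbb U=[-1,1]$, $\ell=-x$ and $K=\{0\}$. For $0<\Delta\le1/2$, take $\mathbb X_f=\{1-2\Delta\}$ and $V_f=0$. Then $K\subseteq\mathcal X_1$, and Assumption 3 holds with $\lambda_f=-1+2\Delta$ and $\omega(s)=s$.

On the other hand, all nominal trajectories starting outside $[-1,1]$ diverge. Every compact $\mathbb X_f$ satisfying Assumption 3 therefore lies in $[-1+\Delta,1-\Delta]$. Averaging (4) with $z=y$ gives $\lambda_f\ge-1+\Delta$. The infimum is $-1$, and no design attains it.

**The exponential dependence on the horizon is unavoidable.** Fix $L>1$. Let $\mathbb X=[0,1]$, $\mathbb U=\{0,1,2\}$, $K=\{1\}$ and
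$$f(x,0)=\min\{Lx,1\},\qquad f(x,1)=0,\qquad f(x,2)=1.$$
The disturbance is added and the result is clipped to $[0,1]$. Set $\ell(x,1)=x+2$, and $\ell(x,u)=x$ otherwise. Using input $1$ once every $j$ steps and input $0$ in between gives
$$0\le\rho(r)\le\frac2j+\frac{rL^j}{L-1}.$$
Hence $\rho(0^+)=0$.

Let $N\ge4$, $r_N:=L^{3-N}$ and $x\in[r_N,1]$. Every input sequence from $x$ ends at $0$ or $1$. The sequences $(1,0,\dots,0)$ and $(1,0,\dots,0,2)$ reach these two endpoints, each with total stage cost $x+2$. Any sequence whose first input is not $1$ has a larger total stage cost:

- If it uses input $1$ later, it costs at least $x+x(1)+2$, and $x(1)>0$.
- If it never uses input $1$, then $x(k)=1$ for $k=N-3,N-2,N-1$, so it costs at least $x+3$.

Thus, for every terminal cost and terminal set, the controller applies input $1$ at $x$ whenever its problem is feasible. The disturbance $w\equiv r_N$ makes this happen at every step, so
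$$\rho_N(r_N)\ge2.$$
If (12) held with a smaller base in place of $L$, its right side could be made to tend to zero at $r=r_N$. The base $L$ is therefore optimal.

Assumption 2 also holds here, with $(x_s,u_s)=(1,2)$, $\ell_s=1$, $\mathbb X_f=\mathbb X$, $V_f=0$, $V_s=(x-1)^2$ and $\kappa_f=2$. So no single pair $(\delta,\gamma)$ works for all horizons, either in Theorem 1 or in the steady-state bound.

## 6. Future extensions

The gain in (5) comes from compactness and is not explicit. The explicit estimate (7) is relative to the larger benchmark $\lambda_f$. Rates relative to $\lambda_{\rm nom}$ for structured problems would be useful. Theorem 2 is an existence result: it grids the state space and does not bound the degrees of the polynomials. Efficient constructions, hard state constraints along the horizon, and the exact benchmark for suboptimal solvers are not treated here.
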